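\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{A short proof of the stability boundaries for identical Kuramoto
oscillators with time-delayed positive and negative couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transmission delays and competition between attraction and repulsion both
affect whether oscillators synchronize. Wu and Dhamala gave exact linear
stability boundaries for identical, globally and sinusoidally coupled
oscillators with both features, in two scenarios: the two couplings share one
delay, or only the positive coupling is delayed. We give a short and complete
proof of these boundaries. In a suitable complex variable, the stable coherent
states and the growing modes of the infinite incoherent population solve
equations of the same form, on two arcs with the same endpoints. The function
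in these equations is extremal at the endpoints, so the intermediate value
theorem settles both problems. The proof also explains why, in both scenarios,
incoherence is unstable at coupling $k$ exactly when a stable coherent state
exists at coupling $k/2$.
\end{abstract}
\maketitle

{\it Introduction.}
The phase models of Winfree~\cite{Winfree} and Kuramoto~\cite{Kuramoto} are
among the few descriptions of collective rhythm whose transitions can be
computed exactly. In applications such as neuronal networks, signals arrive
late and may either excite or inhibit. It is therefore useful to know how much
of this solvability survives delays and couplings of both signs.

Yeung and Strogatz~\cite{YS} found the stability diagram of identical
oscillators with one delayed attractive coupling. They treated synchrony
graphically and incoherence through results of Hayes~\cite{Hayes} and
Pontryagin. They noticed that the regions without stable synchrony have the
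same base as the regions of stable incoherence, and half the height. Earl and
Strogatz~\cite{ES} extended the criterion for synchrony to other networks and
coupling functions, and Hong and Strogatz~\cite{HS} studied couplings of both
signs without delay. Wu and Dhamala~\cite{WD} combined the two features and
obtained the boundaries proved below. For the incoherent state they locate the
purely imaginary characteristic roots, and they check the resulting regions
numerically.

A full proof must also decide on which side of each boundary all roots are
damped. This question concerns the equation $z+p=qe^{-z\tau}$ with real $p$ and
complex $q$, and its answer is known~\cite{Sakata,Matsunaga}. In particular,
the stability inequality in Theorem~B below is equivalent to a case of
Matsunaga's formula for the critical delay (see Theorem~2.1 of
Ref.~\cite{Nishi21}). The proofs of that criterion known to us either follow
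the roots as the delay grows, determining the order and direction of their
crossings of the imaginary axis~\cite{Matsunaga,KZ}, or analyze the complex
Lambert $W$ function~\cite{Nishi16,Nishi21}. They cover more coefficients than
the oscillator problem needs. The idea of separating the equation into two real
conditions, one of which confines the roots to a curve, also has precedent; see
Breda, Menegon and Nonino~\cite{BMN}.

In this work, we derive all the boundaries of Ref.~\cite{WD}, for both states
and both delay scenarios, from one lemma whose proof consists of two
inequalities and the intermediate value theorem. None of the results above is
assumed. The boundaries themselves are not new. Our contribution is the common
reduction and its proof, which needs no continuity of roots, no crossing
directions and no special functions.

{\it Methods and results.}
Divide $N$ oscillators into two nonempty groups $P_1,P_2$ of sizes $N_1,N_2$,
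and let
\begin{equation}\label{model}
\dot\theta_i(t)=\omega_0+\sum_{m=1}^{2}\frac{k_m}{N_m}\sum_{j\in P_m}
f\bigl(\theta_j(t-\tau_m)-\theta_i(t)\bigr).
\end{equation}
Here $\omega_0>0$, $k_1=k>0$, $k_2=-ck$ with $c\ge0$, and $f$ is a
$2\pi$-periodic $C^1$ function. The two scenarios are
(i)~$\tau_1=\tau_2=\tau$ and (ii)~$\tau_1=\tau$, $\tau_2=0$, with $\tau\ge0$.
As in Refs.~\cite{YS,WD}, stability means linear stability, defined through the
characteristic roots.

Both scenarios can be written in the single form
\begin{equation}\label{form}
\sum_{m}k_me^{-\lambda\tau_m}=A(w-\gamma),\qquad w=e^{-\lambda\tau-i\sigma},
\end{equation}
with the following constants:
\[
\begin{array}{l|ccc}
 & A & \gamma & \sigma\\ \hline
\text{(i)},\ c\le1 & (1-c)k & 0 & 0\\
\text{(i)},\ c>1 & (c-1)k & 0 & \pi\\
\text{(ii)} & k & c & 0
\end{array}
\]
We call the parameters {\it regular} if $A>0$ and $\gamma<1$. The remaining,
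{\it degenerate}, cases are (i) with $c=1$ and (ii) with $c\ge1$. Put
\[
\psi=\omega_0\tau+\sigma,\qquad
\delta=\operatorname{dist}(\psi,2\pi\mathbb Z),
\]
and, for $0\le\gamma<1$ and $b\ge0$,
\[
L(b)=\arccos\gamma+b\sqrt{1-\gamma^2}.
\]

We first prove the lemma, and then apply it to (a) the coherent state and (b)
the incoherent state. Each part leads up to the theorem that it proves.

\medskip
\noindent{\bf Lemma.} {\it Let $0\le\gamma<1$ and $b,\kappa\ge0$. The
congruence
\begin{equation}\label{cong}
\Phi(w):=\arg w+b\im w\equiv-\psi\pmod{2\pi}
\end{equation}
has a solution on
\[
\Gamma_\kappa=\bigl\{w:\ \re w>\gamma,\ \ |w|=e^{-\kappa(\re w-\gamma)}\bigr\}
\]
if and only if $\delta<L(b)$, whatever the value of $\kappa$.}

\smallskip
\noindent{\it Proof.} Take the principal argument. We show that $\Phi$ maps
$\Gamma_\kappa$ onto the interval $(-L(b),L(b))$. A point of $\Gamma_\kappa$
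has $|w|\le1$ and $\re w>\gamma\ge0$. Hence
\[
|\arg w|<\arccos\gamma,\qquad |\im w|<\sqrt{1-\gamma^2},
\]
and so $|\Phi(w)|<L(b)$. On the other hand, $\Gamma_\kappa$ consists of the
points
\[
x\pm i\sqrt{e^{-2\kappa(x-\gamma)}-x^2},\qquad \gamma<x\le x_*,
\]
where $x_*\in(\gamma,1]$ is the zero of the strictly decreasing radicand. The
two branches meet at $x_*$, so they form one arc. At its ends
$w_\pm=\gamma\pm i\sqrt{1-\gamma^2}$ we have $\Phi(w_\pm)=\pm L(b)$. By
continuity, $\Phi$ takes every value in between. \hfill$\square$

\medskip
{\it (a) Stability analysis of the coherent state.}
The rotation $\theta_i=\Omega t$ solves Eq.~(\ref{model}) if and only if
\begin{equation}\label{freq}
\Omega=\omega_0+\sum_m k_mf(-\Omega\tau_m).
\end{equation}
Write $g_m=k_mf'(-\Omega\tau_m)$ and $G=g_1+g_2$. Small deviations $\phi_i$
obey
\[
\dot\phi_i(t)=-G\phi_i(t)+\sum_m\frac{g_m}{N_m}\sum_{j\in P_m}\phi_j(t-\tau_m).
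\]
The double sum does not depend on $i$. As observed in Ref.~\cite{WD}, the
differences $\Delta_i=\phi_i-\phi_1$ therefore satisfy
$\dot\Delta_i=-G\Delta_i$. In the variables $\phi_1,\Delta_2,\dots,\Delta_N$
the system is triangular, with characteristic function
\[
(\lambda+G)^{N-1}\Bigl[\lambda+\sum_m g_m(1-e^{-\lambda\tau_m})\Bigr].
\]
A common phase shift gives the root $\lambda=0$. The state is {\it stable} if
this root is simple and all other roots have negative real part. This requires
$G>0$.

In our two scenarios the bracket is $\lambda+g(1-e^{-\lambda\tau})$, with $g=G$
in (i) and $g=g_1$ in (ii). For $g\ge0$ we use the standard disc argument
(cf.\ Ref.~\cite{ES}). A zero with $\re\lambda\ge0$ satisfies
$|\lambda+g|=g|e^{-\lambda\tau}|\le g$, which forces $\lambda=0$. This zero is
simple, since the derivative there is $1+g\tau>0$. Thus $G>0$ suffices in (i).
It also suffices in (ii) if $f'(0)\ge0$, because then $g=G+ckf'(0)>0$.

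The case $g<0$ is not needed for sinusoidal coupling, but it is as quick. The
bracket equals $\lambda\,(1+g\int_0^\tau e^{-\lambda t}dt)$. If $|g|\tau<1$,
the second factor has no zero with $\re\lambda\ge0$. If $|g|\tau\ge1$, it is
nonpositive at $0$ and tends to $1$ as $\lambda\to+\infty$, so it vanishes
somewhere in $[0,\infty)$.

Now let $f=\sin$ and put $\lambda=i\Omega$ in Eq.~(\ref{form}). The real part
of that expression is $G$, and its imaginary part is the sum in
Eq.~(\ref{freq}). A stable coherent state is therefore a real $\Omega$ with
\[
\Omega=\omega_0+A\im w,\qquad A(\re w-\gamma)>0,
\]
where $w=e^{-i\Omega\tau-i\sigma}$. The inequality is impossible in the
degenerate cases. In the regular cases, eliminating $\Omega$ gives
\[
w=e^{-i\psi-iA\tau\im w},\qquad \re w>\gamma .
\]
This says that $w$ lies on $\Gamma_0$ and solves Eq.~(\ref{cong}) with
$b=A\tau$. Conversely, any such $w$ gives a stable state with
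$\Omega=\omega_0+A\im w$. The Lemma completes the proof of the following.

\medskip
\noindent{\bf Theorem A.} {\it For any $f$ and any delays, a coherent state can
be stable only if
\[
k_1f'(-\Omega\tau_1)+k_2f'(-\Omega\tau_2)>0 .
\]
This condition is sufficient in scenario (i), and in scenario (ii) when
$f'(0)\ge0$. For general $f$ in (ii), stability is equivalent to this condition
together with $1+k\tau f'(-\Omega\tau)>0$.

For $f=\sin$ and regular parameters, a stable coherent state exists if and only
if
\[
\delta<L(A\tau).
\]
For $f=\sin$ and degenerate parameters there is none.}

\medskip
To recover the boundary curves, put $T=2\pi/\omega_0$, $y=k/\omega_0$,
$a=\arccos\gamma$ and $u=A\sqrt{1-\gamma^2}/\omega_0$. Then
$L:=L(A\tau)=a+u\omega_0\tau$. The inequality $\delta>L$ means that
$2n\pi+L<\psi<2(n+1)\pi-L$ for some integer $n$, that is,
\begin{equation}\label{pair}
\begin{aligned}
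(1-u)\,\tau/T&>n+(a-\sigma)/2\pi,\\
(1+u)\,\tau/T&<n+1-(a+\sigma)/2\pi.
\end{aligned}
\end{equation}
The second line forces $n\ge0$. The first then forces $u<1$, except when
$\sigma=\pi$ and $n=0$, where it follows from the second. Dividing gives the
windows below. In each, the bound on $u$ expresses that the window is nonempty.

In scenario (i) with $c<1$, we have $u=(1-c)y$ and, for $n\ge0$,
\begin{equation}\label{w1}
\frac{4n+1}{4(1-u)}<\frac\tau T<\frac{4n+3}{4(1+u)},\qquad u<\frac1{4n+2}.
\end{equation}
In scenario (i) with $c>1$, we have $u=(c-1)y$ and, for $n\ge1$,
\begin{equation}\label{w2}
\frac{4n-1}{4(1-u)}<\frac\tau T<\frac{4n+1}{4(1+u)},\qquad u<\frac1{4n}.
\end{equation}
Here $n=0$ adds the window $0\le\tau/T<1/[4(1+u)]$, for every $u$.
In scenario (ii) with $c<1$, we have $u=y\sqrt{1-c^2}$ and, for $n\ge0$,
\begin{equation}\label{w3}
\begin{gathered}
\frac{2n\pi+\arccos c}{2\pi(1-u)}<\frac\tau T<
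\frac{2(n+1)\pi-\arccos c}{2\pi(1+u)},\\
u<\frac{\pi-\arccos c}{(2n+1)\pi}.
\end{gathered}
\end{equation}

By Theorem~A, stable coherence is absent exactly when $\delta\ge L$, that is,
when these inequalities hold in their non-strict form. They are Eqs.~(11),
(12), (15) and (16) of Ref.~\cite{WD}, with two details made precise: the edges
belong to the region without stable coherence, and the first window for $c>1$
starts at $\tau=0$ even when $u\ge1$.

{\it (b) Stability analysis of the incoherent state.}
Let $f=\sin$ and $N_1,N_2\to\infty$. As in Ref.~\cite{WD}, we describe the
phases by a density $\rho(\theta,t)$. It is transported with velocity
$\omega_0+\im(He^{-i\theta})$, where
\[
H(t)=\sum_mk_mZ(t-\tau_m),\qquad Z=\int_0^{2\pi}e^{i\theta}\rho\,d\theta .
\]
For $\rho=1/2\pi+\eta$, the linearized continuity equation is
\[
(\partial_t+\omega_0\partial_\theta)\eta=\frac1{2\pi}\re(He^{-i\theta}).
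\]
The higher harmonics of $\eta$ merely rotate, while the first obeys
$\dot Z=i\omega_0Z+H/2$. By Eq.~(\ref{form}), its characteristic equation is
\begin{equation}\label{char}
\lambda=i\omega_0+\frac A2(w-\gamma),\qquad w=e^{-\lambda\tau-i\sigma}.
\end{equation}
This is the complex conjugate of the equation in Ref.~\cite{WD}. If the groups
are given separate densities, each of their first harmonics obeys
$\dot Z_m=i\omega_0Z_m+H/2$, and Eq.~(\ref{char}) is the characteristic
equation of the field $H$.

We call incoherence {\it stable} if all roots of Eq.~(\ref{char}) have
$\re\lambda<0$, and {\it unstable} if some root has $\re\lambda>0$. Otherwise
we call it {\it neutral}. Set $b=A\tau/2$. Imaginary roots are always simple:
the derivative of the difference of the two sides of Eq.~(\ref{char}) is
$1+bw$, and at such a root either $b=0$ or $\re w=\gamma\ge0$.

Consider regular parameters. Eliminating $\lambda$ from Eq.~(\ref{char}) gives
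\[
w=e^{-i\psi-b(w-\gamma)}.
\]
Conversely, each solution $w$ gives a root $\lambda$, with
$\re\lambda=\frac A2(\re w-\gamma)$. The modulus of the last display is
$|w|=e^{-b(\re w-\gamma)}$, and its argument is Eq.~(\ref{cong}). Growing modes
thus correspond to solutions of Eq.~(\ref{cong}) on $\Gamma_b$. By the Lemma,
one exists if and only if $\delta<L(b)$.

An imaginary root has $\re w=\gamma$ and $|w|=1$, so $w$ is one of the ends
$w_\pm$. Such a root exists exactly when $\psi\equiv\pm L(b)\pmod{2\pi}$. This
holds if $\delta=L(b)$ and fails if $\delta>L(b)$.

Consider now degenerate parameters. If $A=0$, the only root is $i\omega_0$. If
$\gamma\ge1$, a root with $\re\lambda\ge0$ has
$1\le\gamma\le\re w\le|w|\le1$. Then $w=\gamma=1$ and $\lambda=i\omega_0$,
which is a root exactly when $\omega_0\tau\in2\pi\mathbb Z$. We have proved the
following.

\medskip
\noindent{\bf Theorem B.} {\it Let $f=\sin$ and $N_1,N_2\to\infty$. For regular
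parameters, the incoherent state is stable if and only if
\[
\delta>L(A\tau/2).
\]
It is neutral at equality and unstable when $\delta<L(A\tau/2)$.

For degenerate parameters it is never unstable. It is neutral in scenario (i)
with $c=1$, and in scenario (ii) with $c=1$ and
$\omega_0\tau\in2\pi\mathbb Z$. In all other degenerate cases it is stable.}

\medskip
No new calculation is needed for the boundary curves. For regular parameters,
incoherence is stable exactly in the windows (\ref{w1})--(\ref{w3}), including
the extra window for $c>1$, with $u$ replaced by $u/2$. These are Eqs.~(34),
(35) and (44) of Ref.~\cite{WD}.

{\it Conclusions and discussion.}
For sinusoidal coupling and regular parameters, the whole stability diagram
comes from comparing $\delta$ with two numbers. If $\delta<L(A\tau/2)$, a
stable coherent state exists and incoherence is unstable. If
$L(A\tau/2)<\delta<L(A\tau)$, the two states are stable together. If
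$\delta>L(A\tau)$, incoherence is stable and no coherent state is. When the
negative coupling dominates ($c>1$), Theorem~A excludes stable coherence at
$\tau=0$ and throughout scenario (ii). A common delay restores it, for example
at $\omega_0\tau=\pi$, where $\delta=0$.

The proof also accounts for the factor of two noticed by Yeung and Strogatz.
Stable coherent states lie on $\Gamma_0$, growing modes of incoherence lie on
$\Gamma_b$, and the range of $\Phi$ depends only on the endpoints that these
arcs share. The one remaining difference between the two problems is the factor
$1/2$ in Eq.~(\ref{char}). Hence, in both scenarios and for fixed $c$, $\tau$
and $\omega_0$, incoherence is unstable at coupling $k$ if and only if a stable
coherent state exists at coupling $k/2$. These conclusions concern linear
stability. The argument relies on the single exponential in Eq.~(\ref{form}),
and it does not give the boundaries for two distinct nonzero delays.

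\end{document}
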